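# The Exact Almost Sure Rate of the Maximum Likelihood Estimator of Hidden Markov Models, without Filter Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a law of the iterated logarithm, with its exact constant, for the maximum likelihood estimator of a hidden Markov model on a general state space. The transition and observation densities may vanish, the chain may be periodic, and the filter need not forget its initial condition. For finite state spaces, irreducibility and a second moment condition replace positivity and higher order smoothness. The constant is given by the curvature of the relative entropy rate, which can differ from the Fisher information. We apply the result to the choice between nested models.

## 1 Introduction

We study how fast the maximum likelihood estimator (MLE) of a hidden Markov model (HMM) approaches the true parameter $\alpha$ along a single trajectory. Consistency is proved in [2, 6] and asymptotic normality in [3, 5]. Using the ergodic theory of the filter and its derivatives [4], Mevel and Finesso [1] obtained $\hat\theta_n-\alpha=O(\sqrt{\log\log n/n})$ almost surely. They assume finitely many states, a positive transition matrix, positive observation densities and four derivatives.

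Later results also rest on a regular behaviour of the filter. Han [7] proved a law of the iterated logarithm (LIL) for the derivatives of the log-likelihood when a primitive finite chain is observed through a positive channel. Yonekura, Beskos and Singh [8] proved an exact LIL for the score on general state spaces. They require a transition density bounded above and away from zero, two derivatives and $2+\delta$ moments. Fuh and Pang [9] bound the likelihood ratio by $O(\log\log n)$ in aperiodic, twice differentiable models, under drift conditions on the operators that propagate the filter.

We make no assumption on the filter and prove (Theorem 6.1) that
$$\limsup_{n\to\infty}\ \frac{n}{2\log\log n}\,(\hat\theta_n-\alpha)^*H(\hat\theta_n-\alpha)=1\qquad\text{a.s.},$$
where $H$ is the curvature of the relative entropy rate at $\alpha$. The theorem covers the correctly specified models of [1, 8], irreducible finite chains with any fixed pattern of zeros, and noncompact models such as stochastic volatility and quantized autoregressions. It cannot be obtained by linearizing the likelihood equation. In Example 6.3, built on a symmetry of the kind used by Kaijser [10], linearization gives the wrong constant. We show instead that, at the iterated logarithm scale, the log-likelihood is a maximum of finitely many quadratic functions.

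The proof uses Nummelin's splitting [11]. Comparison with a more informative experiment goes back to Le Cam and Yang [12] and, for HMMs, to Bickel and Ritov [13]. The classes and anchors of Section 5 are probabilistic versions of the transition classes and transition blocks of symbolic dynamics [14, 15], which Yoo [16] studied through joinings. Our contribution is to make this structure quantitative enough for an almost sure expansion of the likelihood.

## 2 Statistical model

Let $V_n=(X_n,Y_n)$ be a Markov chain on a product of two Polish spaces, of which only $Y_1,Y_2,\dots$ is observed. Its kernel $Q_\theta$ has density $q_\theta(v,v')$ with respect to a product $\mu\otimes\lambda$ of $\sigma$-finite measures. An HMM is the case $q_\theta(v,v')=a_\theta(x,x')b_\theta(x',y')$. First order switching autoregressions are also included. The true value $\alpha$ is interior to $\Theta\subset\mathbf R^p$. We write $*$ for transposition and $\phi_n=\log\log n$. For a function $g(v,v')$ we put $g_k=g(V_{k-1},V_k)$.

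**Assumption A.** $Q_\alpha$ is positive Harris recurrent with invariant law $\pi$. There are a set $D$ with $\pi(D)>0$, a probability $\nu$ and $\varepsilon_0>0$ such that $Q_\alpha(v,\cdot)\ge\varepsilon_0\nu$ for $v\in D$.

Let $\mathbf P$ be the law of the stationary split chain $Z_n=(\beta_n,V_n)$, $n\in\mathbf Z$, with natural filtration $\mathcal F_n$ and shift $T$. Given $\mathcal F_{n-1}$, the variable $V_n$ has law $Q_\alpha(V_{n-1},\cdot)$, and $\beta_n\in\{0,1\}$ satisfies
$$\mathbf P[\beta_n=1,\ V_n\in\cdot\mid\mathcal F_{n-1}]=\varepsilon_01_D(V_{n-1})\,\nu .$$
For an HMM we split the hidden chain alone. Put $\mathcal R=\{t:\beta_t=1\}$, $\tau=\min\{t\ge1:t\in\mathcal R\}$ and $\mathbf P^0=\mathbf P[\,\cdot\mid0\in\mathcal R]$. We use three standard facts [11].

- Given $t\in\mathcal R$, the past $(Z_k)_{k<t}$ and the future $(Z_k)_{k\ge t}$ are independent.
- The cycle formula $\mathbf E\zeta=\mathbf E^0[\sum_{j=0}^{\tau-1}\zeta\circ T^j]/\mathbf E^0\tau$ holds.
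- $T^r$ is ergodic whenever $r$ is prime to the period of the chain.

**Assumption B.** For $\theta,\theta'$ near $\alpha$, the set $\{q_\theta>0\}$ does not depend on $\theta$, and on this set
$$|\log q_\theta(v,v')-\log q_{\theta'}(v,v')|\le|\theta-\theta'|\,(F(y')+G(v,v')).$$
Here $F,G\ge0$ and, for some $\delta_0>0$,
$$\mathbf E^0\Big[\Big(1+\sum_{k=1}^\tau F(Y_k)\Big)^2e^{\delta_0\Xi}\Big]<\infty,\qquad \Xi=\sum_{k=1}^\tau(1+G_k).\tag{1}$$

Put $\xi_h=\log(q_{\alpha+h}/q_\alpha)$ and $\Phi=1+F+G$. The cycle formula gives $\mathbf E\Phi^2<\infty$.

**Assumption B'.** There is a function $s(v,v')$ with $\mathbf E[s_1\mid V_0]=0$ such that $\xi_h=h^*s+o(|h|)$ in probability and $\mathbf E\xi_h=-\frac12h^*Jh+o(|h|^2)$, where $J=\mathbf E[ss^*]$.

Necessarily $|s|\le\Phi$ a.s. Assumption B' concerns a single, fully observed transition. It follows from the usual differentiation under the integral sign, and also holds for nonsmooth families such as Laplace location densities.

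Let $p_\theta(Y_1^n)$ be the density of the observations when $V_0$ has law $f\pi$, where $f$ is a fixed, bounded, positive density. Put $\ell_n(\theta)=n^{-1}\log p_\theta(Y_1^n)$. Our results hold $\mathbf P$-a.s., and hence for every true initial law absolutely continuous with respect to $\pi$.

Let $S_n=s_1+\dots+s_n$ and
$$H_n=\frac1n\operatorname{Cov}\big(\mathbf E[S_n\mid V_0,Y_1^n,V_n]\big).$$
Revealing $V_n$ in the definition of $H_{n+n'}$ increases the covariance, and splits the conditional expectation into two orthogonal terms. Thus $nH_n$ is subadditive, so
$$H=\lim_nH_n\ \text{ exists},\qquad H\le H_n\le J.$$
Remark 6.2 identifies $H$ with the curvature of the relative entropy rate.

**Assumption I.** $H$ is invertible.

**Example 2.1.** Suppose that $\sup_v\mathbf P_v[\tau>k]\le C\rho^k$ with $\rho<1$, that $G$ is bounded, and that $\sup_v\mathbf E_vF(Y_1)^2<\infty$. For small $\delta$, the Markov property gives $\mathbf E^0[F(Y_k)^2e^{\delta\tau};\tau\ge k]\le Ce^{\delta k}\rho^k$, and (1) follows from Minkowski's inequality. So (1) reduces to $\mathbf EF(Y_1)^2<\infty$ for every irreducible finite hidden chain, and also when $a_\theta$ is bounded above and away from zero, as in [1, 8]. In the latter case a change of initial law alters $n\ell_n$ by a bounded amount, which affects none of our results.

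**Example 2.2.** Let $X_n=\varrho X_{n-1}+\sigma N_n$ with $|\varrho|<1$. Let $Y_n=\sigma'e^{X_n/2}N_n'$ or $Y_n=\lfloor X_n\rfloor$, where the noises are independent standard Gaussian variables. Take $F=0$, $G_n=C(1+X_{n-1}^2+X_n^2+N_n'^2)$ and $\Psi(x)=e^{\eta x^2}$.

For small $\eta$ and then small $\delta$, the Gaussian integral $\mathbf E_x[e^{\delta(1+G_1)}\Psi(X_1)]$ is at most $\Psi(x)$ outside a compact interval $D$, and at most some $M$ on $D$. Choose $\kappa\in(0,1)$ with $M^\kappa-\varepsilon_0\le1$. By Jensen's inequality,
$$e^{\kappa\delta\sum_{k=1}^n(1+G_k)}\,\Psi(X_n)^\kappa\,1_{\{\tau>n\}}$$
is a supermartingale. Since $\nu(\Psi)\le M/\varepsilon_0$, summing over the values of $\tau$ gives (1) with $\delta_0=\kappa\delta/2$. Assumptions A and B' are immediate.

## 3 Consistency of the MLE

Our main theorem applies to every strongly consistent MLE. Sufficient conditions on general state spaces are given in [6]. The following form of Wald's argument allows zeros in finite models.

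**Proposition 3.1.** *Consider an HMM whose hidden chain is finite and is irreducible at $\alpha$. Let $\Theta$ be compact and $a_\theta,b_\theta$ continuous in $\theta$. Suppose that $\sup_{\theta,i}\log^+b_\theta(i,Y_1)$ and $\log b_\alpha(X_1,Y_1)$ are integrable. If the laws of $Y_1^\infty$ under $\theta$ and $\alpha$ are singular for each $\theta\ne\alpha$, then the MLE converges to $\alpha$ a.s.*

**Proof.** The ratio
$$K_n(\theta)=\sum_ip_\theta(Y_1^n\mid X_0=i)\big/p_\alpha(Y_1^n,X_n\mid X_0)$$
satisfies $K_{n+m}\le K_n\,(K_m\circ T^n)$ and $p_\theta/p_\alpha\le CK_n$. For $\theta\neq\alpha$, singularity gives $\mathbf E\sqrt{K_m}\le C\int\sqrt{p_\theta p_\alpha}\,d\lambda^m\to0$. Hence $\mathbf E\log K_m(\theta)<0$ for some $m$ prime to the period.

As $\sup_\Theta\log^+K_1$ is integrable, monotone convergence gives a neighbourhood $O$ of $\theta$ with $\mathbf E\sup_O\log K_m<0$. By the ergodic theorem, $\sup_OK_n\to0$ a.s. Finitely many such sets cover the complement of any open neighbourhood of $\alpha$. ∎

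## 4 Asymptotics of an enriched likelihood

Assumptions A, B and B' are in force from now on. In this section we expand the likelihood of the experiment in which the hidden state is revealed every $r$ steps. Increments $h$ of order $m^{-1/2}$ will be studied on time blocks of length $m$, where $m$ ranges over $\{r2^i:i\ge0\}$.

### 4.1 Exponential bounds

A family of random variables $R_{n,m}\ge0$, nondecreasing in $n$, is called **$\varepsilon$-small** if there is $C$ such that
$$\mathbf E\exp(R_{n,m}/\varepsilon)\le Ce^{n/m}\qquad\text{for all large $m$ and all } n\ge m.$$
Constants and $\varepsilon n/m$ are $\varepsilon$-small. By Hölder's inequality, the sum of an $\varepsilon$-small and an $\varepsilon'$-small family is $(\varepsilon+\varepsilon')$-small.

**Lemma 4.1.** *Let $R$ be $\varepsilon$-small, with $\varepsilon\le1$. There is a constant $m_0$ such that a.s., for all large $n$ and all $m_0\le m\le n/\phi_n$,*
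$$R_{n,m}\le6\varepsilon n/m,\qquad \mathbf E[e^{R_{n,m}}\mid Y_1^n]\le e^{6\varepsilon n/m}.$$

**Proof.** Let $N$ be a power of 2. By the inequalities of Markov and Doob, each of $e^{R_{N,m}/\varepsilon}$ and $\sup_n\mathbf E[e^{R_{N,m}/\varepsilon}\mid Y_1^n]$ exceeds $e^{3N/m}$ with probability at most $Ce^{-2N/m}$. The sum over $m\le N/\phi_N$ is $O((\log N)^{-2})$, which is summable over powers of 2. Apply the Borel–Cantelli lemma, take $N/2<n\le N$, and use Jensen's inequality. ∎

**Lemma 4.2.** *For all $K,\varepsilon>0$ there is $\gamma>0$, independent of $r$, with the following property. If $B_m\in\sigma(Z_{-m},\dots,Z_{2m})$ and $\mathbf P[B_m]\le\gamma$ for large $m$, then $K\sum_{0\le b\le n/m}1_{B_m}\circ T^{bm}$ is $\varepsilon$-small.*

**Proof.** Put $B^b=T^{-bm}B_m$. Let $O^b$ be the event that $\mathcal R$ misses the interval $((b-2)m,(b-1)m]$. For any finite set $I$ of indices,
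$$\mathbf P\Big[\bigcap_{b\in I}O^b\Big]\le(2Ce^{-\delta_0m})^{|I|}.\tag{2}$$
To see this, group the intervals according to the gap of $\mathcal R$ containing them. There are at most $2^{|I|}$ groupings. A group of $j$ intervals with convex hull $[x,y]$ requires some $t<x$ with $t\in\mathcal R$ and $\mathcal R\cap(t,y]=\emptyset$. Given $\mathcal F_{t-1}$, this has probability at most $\mathbf P^0[\tau>y-t]$, and these bounds sum over $t$ to at most $Ce^{-\delta_0jm}$. The intervals $[t,y]$ of different groups are disjoint, so the bounds multiply. This proves (2).

Conditioning on the first regeneration after $(b-2)m$ gives
$$\mathbf P[B^b\setminus O^b\mid\mathcal F_{(b-2)m}]\le\gamma/\mathbf P[0\in\mathcal R].$$
Choose $I'\subset I$ with spacings at least 4 and $|I'|\ge|I|/4$. Split $\bigcap_{I'}B^b$ according to which of the $O^b$ occur. One of the two bounds applies to at least half of the indices. Therefore, for small $\gamma$ and large $m$,
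$$\mathbf P\Big[\bigcap_{b\in I}B^b\Big]\le2^{|I'|}\max\Big(\frac{\gamma}{\mathbf P[0\in\mathcal R]},\,2Ce^{-\delta_0m}\Big)^{|I'|/2}\le e^{-K|I|/\varepsilon}.$$
The required exponential moment is at most $\sum_Ie^{K|I|/\varepsilon}\mathbf P[\bigcap_IB^b]\le2^{n/m+1}$. ∎

For a function $g(v,v')$ define
$$\Gamma(g)=\sum_{k=1}^\tau|g_k|,\qquad\|g\|^2=\mathbf E^0\Gamma(g)^2,\qquad M_n(g)=\max_{j\le n}|g_1+\dots+g_j|.$$

**Lemma 4.3.** *There is $C$ such that the following holds for every $C_1$ and all $m\ge m_0(C_1)$. If $\mathbf Eg=0$, $\|g\|\le1/3$ and $|g|\le\min\{C_1\Phi,\ \delta_0\sqrt m(1+G)/8\}$, then*
$$\mathbf E\exp(M_n(g)/\sqrt m)\le Ce^{n/m}.$$

**Proof.** Put $\Gamma=\Gamma(g)/\sqrt m$ and $\omega=\mathbf E^0[\Gamma^2e^{4\Gamma}]$. We have $4\Gamma\le\min\{4C_1\Gamma(\Phi)/\sqrt m,\ \delta_0\Xi/2\}$, and $\mathbf E^0[\Gamma(\Phi)^2e^{\delta_0\Xi/2}]<\infty$ by (1). Dominated convergence gives $m\omega\le1/9+o(1)$, uniformly in $g$.

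Let $\tau=\tau_0<\tau_1<\cdots$ be the positive regeneration times. Let $\zeta_i$ and $\Gamma_i$ be the sums of $g_k/\sqrt m$ and of $|g_k|/\sqrt m$ over $\tau_{i-1}<k\le\tau_i$. The $\zeta_i$ are centred, identically distributed and 1-dependent. Moreover
$$\frac{M_n(g)}{\sqrt m}\le\Gamma+\max_{i\le n}\Gamma_i+\max_{j\le n}\Big|\sum_{i\le j,\ i\text{ odd}}\zeta_i\Big|+\max_{j\le n}\Big|\sum_{i\le j,\ i\text{ even}}\zeta_i\Big|.$$
We bound the expectation of $e^{4x}$ for each of the four terms $x$. For the first, the cycle formula gives the bound $\mathbf E^0[\tau e^{\delta_0\Xi/2}]$. For the second, the bound is $e^4+n\omega$. Since $\mathbf Ee^{\pm4\zeta_i}\le1+8\omega$, Doob's $L^2$ inequality gives $8e^{8n\omega}$ for each of the last two. Hölder's inequality now yields $Ce^{5n\omega}\le Ce^{n/m}$. ∎

### 4.2 Expansions

Put $\Lambda_n(h)=\exp\sum_{k=1}^n\xi_h(V_{k-1},V_k)$. For a truncation level $L$ let
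$$\bar s_k=s_k1_{\{|s_k|\le L\}}-\mathbf E[s_k1_{\{|s_k|\le L\}}\mid V_{k-1}],$$
and define $\bar S_n,\bar J,\bar H_n,\bar H$ from $\bar s$. As $L\to\infty$, we have $\bar J\to J$, and $\bar H_n\to H_n$ uniformly in $n$, because $\mathbf E|S_n-\bar S_n|^2=n\mathbf E|s-\bar s|^2$.

We also have $\|s-\bar s\|\to0$. This follows from the inequality $\|\sum_k\mathbf E[\zeta_k\mid\mathcal F_{k-1}]\|_{L^2}\le2\|\sum_k\zeta_k\|_{L^2}$ for nonnegative $\zeta_k$ [20], applied under $\mathbf P^0$ to $\zeta_k=|s_k|1_{\{|s_k|>L,\,k\le\tau\}}$.

**Lemma 4.4.** *Let $0<\varepsilon\le1/2$. For all large $L$ and any $r$, there are an $\varepsilon$-small family $R$, a constant $m_0$ and $Y_1^n$-measurable variables $\Upsilon_{n,m}$ such that, for $m\ge m_0$,*
$$\sup_{|h|\le m^{-1/2}}\Big|\log\Lambda_n(h)-h^*\bar S_n+\frac n2h^*Jh\Big|\le R_{n,m}+\Upsilon_{n,m}.$$
*Almost surely, $\Upsilon_{n,m}\le\varepsilon n/m$ for all large $n$ and all $m\ge m_0$.*

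**Proof.** Put $\eta=\varepsilon\delta_0/32$ and $\chi=1-F1_{\{F>\eta\sqrt m\}}/\Phi$. For $|h|\le m^{-1/2}$,
$$|(1-\chi)\xi_h|\le(\eta m)^{-1}F^21_{\{F>\eta\sqrt m\}}.$$
Define
$$\Upsilon_{n,m}=\frac1{\eta m}\sum_{k=1}^nF(Y_k)^21_{\{F(Y_k)>\eta\sqrt{m_0}\}}+n\sup_{|h|\le m^{-1/2}}\Big|\mathbf E[\chi\xi_h]+\frac12h^*Jh\Big|.$$
For large $m_0$, the bound on $\Upsilon$ follows from the ergodic theorem and Assumption B'.

For $|u|\le1$, let $g^u$ be the function $\sqrt m\,\chi\,\xi_{u/\sqrt m}-u^*\bar s$ minus its mean. It remains to show that $R_{n,m}=\sup_uM_n(g^u)/\sqrt m$ is $\varepsilon$-small. We have $g^0=0$ and, for large $m$,
$$|g^u-g^{u'}|\le|u-u'|\min\{C_2\Phi,\ 2\eta\sqrt m(1+G)\},\qquad C_2=1+4L+\mathbf E\Phi .$$
For fixed $u$, dominated convergence gives $\limsup_m\|g^u\|\le(1+\|1\|)\|s-\bar s\|$. This is less than $\varepsilon/6$ when $L$ is large.

Take $2^{-j}$-nets $\mathcal N_j$ of the unit ball with $|\mathcal N_j|\le(3\cdot2^j)^p$. Assign to each $u\in\mathcal N_j$ a point $u'\in\mathcal N_{j-1}$ within distance $2^{1-j}$. Choose $j_0\ge1$ with $2^{2-j_0}C_2\|\Phi\|\le\varepsilon/3$. Then
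$$\sup_uM_n(g^u)\le\max_{\mathcal N_{j_0}}M_n(g^u)+\sum_{j>j_0}\max_{\mathcal N_j}M_n(g^u-g^{u'}).$$
The weights $\omega_j=2^{j_0-j-1}$, $j\ge j_0$, sum to one. For large $m$, Lemma 4.3 with $C_1=2C_2/\varepsilon$ applies to all the functions $g^u/(\varepsilon\omega_{j_0})$ and $(g^u-g^{u'})/(\varepsilon\omega_j)$ arising here. Hölder's inequality gives
$$\mathbf Ee^{R_{n,m}/\varepsilon}\le\prod_{j\ge j_0}\big(C|\mathcal N_j|e^{n/m}\big)^{\omega_j}\le C'e^{n/m}.\qquad∎$$

Let $r$ be prime to the period, and put
$$\mathcal H=\sigma(Y_k,V_{kr}:k\in\mathbf Z),\qquad A_n=\mathbf E[\bar S_{r\lfloor n/r\rfloor}\mid\mathcal H].$$
Given $\mathcal H$, the pieces of $V$ between consecutive multiples of $r$ are independent. The increment $A_{jr}-A_{(j-1)r}$ is a function of $V_{(j-1)r},\dots,V_{jr}$. These increments are bounded, stationary, ergodic martingale differences with covariance $r\bar H_r$.

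**Proposition 4.5.** *Let $0<\varepsilon\le1/2$. For all large $L$ and $r$ there is a $C\varepsilon$-small family $R'$, with $C$ depending only on the model, such that for large $m$ and $n\ge m$,*
$$\sup_{|h|\le m^{-1/2}}\Big|\log\mathbf E[\Lambda_n(h)\mid\mathcal H]-h^*A_n+\frac n2h^*Hh\Big|\le R'_{n,m}+\Upsilon_{n,m}.$$

**Proof.** Let $\Sigma_j$ be the conditional covariance of $\bar S_{jr}-\bar S_{(j-1)r}$ given $\mathcal H$. By conditional independence and boundedness,
$$\psi_n(h):=\log\mathbf E[e^{h^*\bar S_n}\mid\mathcal H]=h^*A_n+\frac12\sum_{j\le n/r}h^*\Sigma_jh+O(|h|+n|h|^3).$$
The $\Sigma_j$ are bounded and ergodic, with mean $r(\bar J-\bar H_r)$. The events $\{|\sum_{j\le m/r}(\Sigma_j-\mathbf E\Sigma_j)|>\varepsilon m\}$ therefore have probability tending to zero. Applying Lemma 4.2 to them shows that
$$\sup_{|h|\le2m^{-1/2}}\Big|\psi_n(h)-h^*A_n-\frac n2h^*(\bar J-\bar H_r)h\Big|\tag{3}$$
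is bounded by a $C\varepsilon$-small family.

Take $R$ from Lemma 4.4. Then $\hat R=\varepsilon\log\mathbf E[e^{R/\varepsilon}\mid\mathcal H]$ is also $\varepsilon$-small. The conditional Hölder inequality gives
$$(1+\varepsilon)\psi_n\Big(\frac h{1+\varepsilon}\Big)-\hat R\ \le\ \log\mathbf E[e^{h^*\bar S_n\pm R}\mid\mathcal H]\ \le\ (1-\varepsilon)\psi_n\Big(\frac h{1-\varepsilon}\Big)+\hat R .$$
These rescalings preserve the linear term in (3). They change the quadratic term by at most $\varepsilon\mathbf E|s|^2\,n/m$. Finally, $|J-\bar J+\bar H_r-H|\le\varepsilon$ for large $L$ and $r$. Combining these bounds with Lemma 4.4 proves the claim. ∎

## 5 The likelihood at the iterated logarithm scale

The process $A_n$ depends on hidden states. We now show that the observations determine it, approximately, up to finitely many alternatives.

### 5.1 Classes of hidden paths

For $t<t'$, let $p_{t,t'}$ be the density of $\mathbf P[Y_t^{t'-1}\in\cdot\,,\ t'\in\mathcal R\mid t\in\mathcal R]$ with respect to $\lambda^{t'-t}$, evaluated at the observations. Write $t\to t'$ if $p_{t,t'}>0$, and also if $t=t'$. Almost surely, $t\to t'$ for all $t\le t'$ in $\mathcal R$. Regeneration gives $p_{t,t''}\ge p_{t,t'}p_{t',t''}$ a.s., so the relation $\to$ is transitive.

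Let $Z^{(1)},Z^{(2)},\dots$ be conditionally independent copies of $Z$ given $Y=(Y_k)_{k\in\mathbf Z}$, with regeneration sets $\mathcal R^{(i)}$. They are jointly stationary. Write $i\sim j$ if $\mathcal R^{(i)}\cap\mathcal R^{(j)}\ne\emptyset$. By Poincaré recurrence, such an intersection is a.s. either empty or unbounded in both directions.

**Lemma 5.1.** *Almost surely:*

*(a) $\sim$ is an equivalence relation with a finite, nonrandom number $c$ of classes;*

*(b) if $t\in\mathcal R^{(i)}$, $t'\in\mathcal R^{(j)}$ and $t\to t'$, then $i\sim j$.*

**Proof.** (a) Fix $t$. On the event $t\in\mathcal R^{(1)}\cap\mathcal R^{(2)}$, exchange the two paths from time $t$ on. This preserves the joint law, since past and future are independent given $Y$ and a regeneration at $t$. If $2\sim3$ and $1\not\sim3$, the new first path shares regenerations with the third after $t$, and none before $t$. This has probability zero, so $\sim$ is transitive.

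The variable $\kappa=\mathbf P[1\sim2\mid Z^{(1)}]$ is shift invariant, hence constant, and $\kappa\ge\mathbf E[\mathbf P[0\in\mathcal R\mid Y]^2]>0$. By the conditional law of large numbers, every class has density $\kappa$ in the positive integers. Thus $c=1/\kappa$.

(b) Fix $t<t'$. Let $B$ be the set of $Y$ for which $\mathbf P[t\in\mathcal R\mid Y]$, $\mathbf P[t'\in\mathcal R\mid Y]$ and $p_{t,t'}$ are positive, while $\mathbf P[t,t'\in\mathcal R\mid Y]=0$. We show that $B$ is null.

Let $\sigma^-$ be the law of $(Y_k)_{k<t}$ restricted to $\{t\in\mathcal R\}$. Let $\sigma^+_t$ be the law of $(Y_k)_{k\ge t}$ given $t\in\mathcal R$, and put $\varsigma=\lambda^{t'-t}\otimes\sigma^+_{t'}$. Then
$$\mathbf P[Y\in\cdot\,,\ t\in\mathcal R]=\sigma^-\otimes\sigma_t^+,\qquad\mathbf P[Y\in\cdot\,,\ t,t'\in\mathcal R]=p_{t,t'}\cdot(\sigma^-\otimes\varsigma).$$
So $B$ is $\sigma^-\otimes\varsigma$-null. Let $O$ be a $\varsigma$-null set carrying the part of $\sigma_t^+$ singular to $\varsigma$, viewed as a set of sequences $Y$. Then $\mathbf P[Y\in B\setminus O,\ t\in\mathcal R]=0$. Also $\mathbf P[Y\in O,\ t'\in\mathcal R]=0$, by regeneration at $t'$ and because $Y_t^{t'-1}$ has a density. Both conditional regeneration probabilities are positive on $B$, so $\mathbf P[Y\in B]=0$.

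In the situation of (b) we therefore have $\mathbf P[t,t'\in\mathcal R\mid Y]>0$. Some copy then regenerates at both $t$ and $t'$, and it is equivalent to both $i$ and $j$. ∎

Let $Z^1,\dots,Z^c$ be the first members of the classes, with regeneration sets $\mathcal R^1,\dots,\mathcal R^c$. They are selected from countably many copies, so each has every almost sure property of $Z$.

For an aperiodic HMM with $b_\alpha>0$, we have $t\to t'$ whenever $t'-t$ is large, because $\mathbf P^0[k\in\mathcal R]\to\varepsilon_0\pi(D)>0$. Hence $c=1$ for such models.

### 5.2 Comparison of hidden paths

Given $w$ and $\eta>0$, call $I_b=[bm-w,bm+w]$ the $b$-th window. A path **passes through** $t\in I_b$ if it has regeneration times $t^-<t<t^+$ in $I_b$ with
$$p_{t^-,t}\,p_{t,t^+}\ge\eta\,p_{t^-,t^+}>0.\tag{4}$$
The path need not regenerate at $t$.

**Lemma 5.2.** *Fix $\varepsilon,\gamma>0$ and $L$. There are $w$, $\eta$ and a set $\mathcal U_0\subset I_0$ of at most $c$ anchors, depending only on $Y_{-w}^w$, with the following property. Put $\mathcal U_b=bm+\mathcal U_0\circ T^{bm}$. For all large $r$, and then all large $m$, there are functions $\Delta_{t,t'}$ of $Y_t^{t'-1}$ such that, with probability at least $1-\gamma$:*

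*(i) the path passes through a point of $\mathcal U_0$ and a point of $\mathcal U_1$;*

*(ii) $|A_m-\Delta_{t,t'}|\le\varepsilon\sqrt m$ whenever the path passes through $t\in I_0$ and $t'\in I_1$.*

**Proof.** For a finite set $\mathcal U$, let $O_{\mathcal U}$ be the event that $t^-\to t\to t^+$ for some $t\in\mathcal U$ and some $t^\pm\in\mathcal R$ with $t^-<t<t^+$. If $\mathcal U$ contains a point of each $\mathcal R^a$, then all the copies belong to $O_{\mathcal U}$. There are only countably many finite sets. Hence, a.s., some $\mathcal U$ with at most $c$ elements satisfies $\mathbf P[O_{\mathcal U}\mid Y]=1$.

Choose the first such set in a fixed enumeration. It is a countably valued function of $Y$, so it agrees with a function of $Y_{-w}^w$ with probability tending to one as $w\to\infty$. Taking $w$ large and then $\eta$ small gives (i) with probability at least $1-\gamma/2$.

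For (ii), let $w'>w$ be a multiple of $r$, and put
$$A'=A_{m-w'}-A_{w'},\qquad\Delta_{t,t'}=\mathbf E[A'\mid t,t'\in\mathcal R,\ Y_t^{t'-1}],$$
$$\hat S=\mathbf E\Big[\sum_{k=1-w'}^{m+w'}\bar s_k\ \Big|\ V_{-w'},\,Y_{1-w'}^{m+w'},\,V_{m+w'}\Big].$$
The conditional expectation of the same sum given $\mathcal H$ differs from $A'$ by a quantity bounded uniformly in $m$. By Pythagoras' theorem, its squared $L^2$ distance from $\hat S$ is $(m+2w')\operatorname{tr}(\bar H_r-\bar H_{m+2w'})$.

Given $t,t'\in\mathcal R$, regeneration shows that $\Delta_{t,t'}$ is the conditional mean of $A'$ given $(V_{-w'},Y,V_{m+w'})$. Since $\hat S$ is a function of these variables,
$$\mathbf E[|A'-\Delta_{t,t'}|^2;\ t,t'\in\mathcal R]\le\mathbf E|A'-\hat S|^2=m\operatorname{tr}(\bar H_r-\bar H)+o(m).\tag{5}$$

Now fix $t^-<t<t^+$ in $I_0$ and $t'^-<t'<t'^+$ in $I_1$. Condition on regeneration at $t^\pm$ and $t'^\pm$, on $Y$, and on the path during $[t^+,t'^-)$. This determines $A'-\Delta_{t,t'}$. The conditional probability that $t,t'\in\mathcal R$ is the product of $p_{t^-,t}p_{t,t^+}/p_{t^-,t^+}$ and the corresponding ratio for $t'$. It is at least $\eta^2$ when (4) holds in both windows.

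Sum over the six times, and use (5), Chebyshev's inequality and the boundedness of $A_m-A'$. The probability that (ii) fails is at most
$$4(2w+1)^6(\eta\varepsilon)^{-2}\operatorname{tr}(\bar H_r-\bar H)+o(1).$$
Since $w$ and $\eta$ do not depend on $r$, this is less than $\gamma/2$ for large $r$ and then large $m$. ∎

Let $\tilde{\mathbf P}_n$ be the conditional law of the whole path given $Y_1^n$. We write $\tilde Z$ for a path drawn from it, with $Y$ and $Z^1,\dots,Z^c$ held fixed.

**Proposition 5.3.** *Fix $\varepsilon$ and $L$. For all large $r$ there is a $5\varepsilon$-small family $R''$ such that the following holds a.s., for large $m$ and $n\ge m$. For $\tilde{\mathbf P}_n$-almost every $\tilde Z$ there is $a\le c$ with*
$$m^{-1/2}|A_n(\tilde Z)-A_n(Z^a)|\le R''_{n,m}(\tilde Z)+\sum_{j=1}^cR''_{n,m}(Z^j).\tag{6}$$
*If $\tilde Z$ shares a regeneration time in $[1,n]$ with $Z^{a_0}$, one can take $a=a_0$.*

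**Proof.** Put $N_b=m^{-1/2}\max_{0\le j\le m}|A_{bm+j}-A_{bm}|$. The inequalities of Jensen and Azuma give
$$\mathbf E[e^{u^*A_m}\mid\mathcal F_0]\le\mathbf E[e^{u^*\bar S_m}\mid V_0]\le e^{2mL^2|u|^2}.$$
By Doob's inequality, $N_b$ has Gaussian tails given $\mathcal F_{bm}$, uniformly in $r$ and $m$. We can thus choose $K=K(\varepsilon,L)$ with $\mathbf E[e^{(N_b-K)^+/\varepsilon}\mid\mathcal F_{bm}]\le e$. Take $\gamma$ from Lemma 4.2 for $2K$ and $\varepsilon$, and apply Lemma 5.2.

Call block $b$ *good* for a path if (i) and (ii) hold after a shift by $bm$. This depends only on the path during $[bm-w,(b+1)m+w]$. The family
$$R''_{n,m}=2\varepsilon n/m+6K+\sum_{0\le b\le n/m}\big[2K1_{\{b\text{ not good}\}}+(N_b-K)^+\big]$$
is therefore $5\varepsilon$-small.

Inside $[1,n]$, the relation $\to$ is the same for $\tilde Z$ and the $Z^j$. Say that $\tilde Z$ *touches* $a$ in an interval $I\subset[1,n]$ if $t_1\to\tilde t_1$ and $\tilde t_2\to t_2$ for some $t_1,t_2\in\mathcal R^a\cap I$ and $\tilde t_1,\tilde t_2\in\tilde{\mathcal R}\cap I$. Suppose that $\tilde Z$ touches $a$ in one interval and $a'$ in a later, disjoint interval. Then a chain $t_1\to\tilde t_1\to\tilde t_2\to t_2$ leads from $\mathcal R^a$ to $\mathcal R^{a'}$, so $a=a'$ by Lemma 5.1(b).

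Call $b$ *regular* if $1\le b\le\lfloor n/m\rfloor-2$ and $b$ is good for all of $\tilde Z,Z^1,\dots,Z^c$. On a regular block these paths have the same anchors and the same values $\Delta_{t,t'}$. By Lemma 5.1(b), two different $Z^j$ cannot pass through the same anchor. There are at most $c$ anchors in each of the two windows of the block, so the $Z^j$ use all of them.

Consequently, in each of these windows, $\tilde Z$ shares an anchor with some $Z^a$ and hence touches $a$. By the previous paragraph, $a$ is the same for all windows of regular blocks. A regeneration time $t_0$ shared with $Z^{a_0}$ is a touch in $\{t_0\}$. It lies outside at least one of the two windows, so it forces $a=a_0$. If there is no regular block, we may choose $a$ freely.

By (ii), a regular block contributes at most $2\varepsilon$ to the left side of (6). Any other block contributes at most $2K+(N_b(\tilde Z)-K)^++(N_b(Z^a)-K)^+$. At most three blocks are excluded by the condition on the index $b$. Summing gives (6). ∎

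### 5.3 The almost sure expansion

**Theorem 5.4.** *Under Assumptions A, B and B', for every $\varepsilon>0$ there are $L$, $r$ and $\delta>0$ such that $|\bar H_r-H|\le\varepsilon$ and the following holds a.s. For all large $n$ and all $|h|\le\delta$,*
$$\Big|n\big(\ell_n(\alpha+h)-\ell_n(\alpha)\big)-\max_{a\le c}h^*A_n(Z^a)+\frac n2h^*Hh\Big|\le\varepsilon\,(n|h|^2+\phi_n).\tag{7}$$

**Proof.** It suffices to prove (7) for small $\varepsilon$, with $C\varepsilon$ on the right and $C$ depending only on the model. Choose $L$, and then $r$, so that $|\bar H_r-H|\le\varepsilon$ and Propositions 4.5 and 5.3 apply. Since the densities have a common support and $V_0$ is $\mathcal H$-measurable,
$$\frac{p_{\alpha+h}(Y_1^n)}{p_\alpha(Y_1^n)}=\frac{\mathbf E\big[f(V_0)\,\mathbf E[\Lambda_n(h)\mid\mathcal H]\ \big|\ Y_1^n\big]}{\mathbf E[f(V_0)\mid Y_1^n]}.\tag{8}$$
The denominator converges a.s. to a positive limit.

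Put $R=R'+R''$. Let $n$ be large, $m_0\le m\le n/\phi_n$ and $|h|\le m^{-1/2}$. By Lemmas 4.1 and 4.4, each of
$$\Upsilon_{n,m},\qquad\sum_jR''_{n,m}(Z^j),\qquad\log\tilde{\mathbf E}_ne^{R_{n,m}}$$
is at most $C\varepsilon n/m$. The two propositions give, with $a=a(\tilde Z)$,
$$\Big|\log\mathbf E[\Lambda_n(h)\mid\mathcal H](\tilde Z)-h^*A_n(Z^a)+\frac n2h^*Hh\Big|\le R_{n,m}(\tilde Z)+C\varepsilon n/m .$$
Insert this in (8). As $f$ is bounded, we obtain the upper bound on the log-likelihood ratio with error $C\varepsilon n/m+O(1)$.

For the lower bound, fix $a$ and let $t_a$ be the first positive point of $\mathcal R^a$. Restrict the numerator of (8) to $\{t_a\in\tilde{\mathcal R}\}$, where the index can be taken to be $a$. By the Cauchy–Schwarz inequality,
$$\tilde{\mathbf E}_n[fe^{-R_{n,m}};\,t_a\in\tilde{\mathcal R}]\ \ge\ \big(\tilde{\mathbf E}_n[\sqrt f;\,t_a\in\tilde{\mathcal R}]\big)^2\big/\,\tilde{\mathbf E}_ne^{R_{n,m}}.$$
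Almost surely, $\mathbf P[t\in\mathcal R\mid Y_1^\infty]>0$ for every $t\in\mathcal R^a$. Since $f>0$, martingale convergence shows that the squared factor has a positive limit. This gives the lower bound with the same error.

The $O(1)$ terms do not depend on $h$ or $m$, and are absorbed because $n/m\ge\phi_n\to\infty$. Finally, given $h$, take the largest admissible $m\le\min(|h|^{-2},n/\phi_n)$. Then $n/m\le2(n|h|^2+\phi_n)$, and $m\ge m_0$ if $\delta$ is small and $n$ is large. ∎

## 6 Almost sure rate of convergence of the MLE

**Theorem 6.1.** *Under Assumptions A, B, B' and I, there is $\delta>0$ with the following property. Let $\hat\theta_n$ maximize $\ell_n$ on $\{|\theta-\alpha|\le\delta\}$ for all large $n$, as every strongly consistent MLE does. Put*
$$u_n=\sqrt{\frac n{2\log\log n}}\ H^{1/2}(\hat\theta_n-\alpha).$$
*Then, almost surely:*

*(i) $\limsup_n|u_n|=1$, and the set of limit points of $|u_n|$ is $[0,1]$;*

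*(ii) $n\big(\ell_n(\hat\theta_n)-\ell_n(\alpha)\big)=(|u_n|^2+o(1))\log\log n$;*

*(iii) if $c=1$, in particular for an aperiodic HMM with positive observation densities, the set of limit points of $u_n$ is the closed unit ball.*

**Proof.** After a linear change of parameter, $H$ is the identity. Apply Theorem 5.4 with some $\varepsilon\le1/4$. Following a device of Finkelstein [18], let $W_n$ be an independent simple random walk, and put
$$z_n^a=\frac{\bar H_r^{-1/2}A_n(Z^a)}{\sqrt{2n\phi_n}},\qquad w_n=\frac{W_n}{\sqrt{2n\phi_n}},\qquad\rho_n=\max_a|z_n^a|.$$
Stout's theorem [17] states that partial sums of stationary ergodic martingale differences of variance $\sigma^2$, divided by $\sqrt{2n\phi_n}$, have upper limit $\sigma$ a.s. Apply it in a countable dense set of directions. For each $a$, we find that $\limsup|(z_n^a,w_n)|=1$, and that every point of the unit sphere of $\mathbf R^{p+1}$ is a limit point of $(z_n^a,w_n)$.

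In particular $\limsup\rho_n=1$. Given $|x|\le1$, take a subsequence along which $(z_n^1,w_n)\to(x,\sqrt{1-|x|^2})$. Along it, $\limsup|z_n^a|\le|x|$ for every $a$, so
$$z_n^1\to x,\qquad\rho_n\to|x|.\tag{9}$$

Take for $\delta$ the radius given by Theorem 5.4 with $\varepsilon=1/4$. Then (7) and $\ell_n(\hat\theta_n)\ge\ell_n(\alpha)$ give
$$|u_n|^2/4\le\sqrt{5/4}\,\rho_n|u_n|+1/8.$$
Hence $|u_n|\le5$ for large $n$.

Now let $\varepsilon\le1/4$ be arbitrary. For large $n$, uniformly in $|u|\le5$, (7) gives
$$\frac n{\phi_n}\Big(\ell_n\big(\alpha+u\sqrt{2\phi_n/n}\big)-\ell_n(\alpha)\Big)=\max_a\big(|z_n^a|^2-|u-z_n^a|^2\big)+O(\varepsilon),\tag{10}$$
with an absolute constant in the error term. The maximum of the left side is therefore $\rho_n^2+O(\varepsilon)$. Moreover, for some $a$ depending on $n$,
$$|u_n-z_n^a|^2+(\rho_n^2-|z_n^a|^2)=O(\varepsilon).$$
Thus $|u_n|=\rho_n+O(\sqrt\varepsilon)$, and $u_n=z_n^1+O(\sqrt\varepsilon)$ when $c=1$. Using (9) and letting $\varepsilon$ tend to zero along a sequence proves all three statements. ∎

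**Remark 6.2.** Divide (7) by $n$. The upper and lower limits of $\ell_n(\alpha)-\ell_n(\alpha+h)$ are then both $\frac12h^*Hh+o(|h|^2)$. So $H$ is the curvature of the relative entropy rate. Under the hypotheses of [1] it equals the Fisher matrix used there, and Theorem 6.1 contains the main theorem of that paper.

Assumption I is also necessary for likelihood regions to shrink at this rate. If $H$ is invertible, (7) shows that
$$\{\theta:\ |\theta-\alpha|\le\delta,\ \ n(\ell_n(\theta)-\ell_n(\alpha))\ge-\phi_n\}$$
has diameter $O(\sqrt{\phi_n/n})$. If $Hv=0$ for some $v\ne0$, then (7) and Stout's theorem show that, for every $K$, this set eventually contains $\alpha+Kv\sqrt{\phi_n/n}$.

**Example 6.3.** Let $U_n$ be independent fair signs and $N_n$ independent standard Gaussian variables. Take $\Theta=[-1,1]$, $\alpha=0$, $f=1$ and
$$X_n=(U_{n-1},U_n),\qquad Y_n=\big(U_{n-1}U_n,\ \theta1_{\{U_n=1\}}+N_n\big).$$
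The hidden chain is primitive, and the MLE is consistent by Proposition 3.1. At $\alpha$ the observations determine $U$ up to a global sign, so $c=2$.

The complete score $S_n=\sum_{k\le n}N_k1_{\{U_k=1\}}$ is a function of $V_0$ and $Y_1^n$, so $H=1/2$. The observed score is $\mathbf E[S_n\mid Y_1^n]=\frac12\sum_{k\le n}N_k$, so the Fisher information per observation is $1/4$. Theorem 6.1 gives
$$\limsup_n\sqrt{\frac n{2\log\log n}}\ |\hat\theta_n|=\sqrt2\qquad\text{a.s.},$$
whereas the usual approximation of the error by the score divided by the Fisher information would give 2.

If $\theta1_{\{U_n=1\}}$ is replaced by $\theta U_n+\theta^3$, Proposition 3.1 still applies. The Fisher information is now zero, but $H=1$, and the upper limit is 1.

## 7 Likelihood ratio asymptotics

Let $\Theta_0$ be the intersection of $\Theta$ with a proper affine subspace containing $\alpha$, and put
$$\mathrm{LR}_n=n\Big(\max_\Theta\ell_n-\max_{\Theta_0}\ell_n\Big).$$

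**Corollary 7.1.** *Suppose that the assumptions of Theorem 6.1 hold and that both MLEs are strongly consistent. Then $\limsup_n\mathrm{LR}_n/\log\log n\le1$ a.s., with equality if $c=1$.*

**Proof.** Since $\max_{\Theta_0}\ell_n\ge\ell_n(\alpha)$, the inequality follows from Theorem 6.1(i) and (ii). For the equality, use the normalization of the last proof. The restricted MLE also satisfies $|u|\le5$ eventually. When $c=1$, (10) shows that $\mathrm{LR}_n/\phi_n$ is within $O(\varepsilon)$ of the squared distance from $z_n^1$ to the linear subspace parallel to $\Theta_0$. Apply (9) to a unit vector orthogonal to that subspace. ∎

Consider the rule that rejects the smaller model when $\mathrm{LR}_n>\kappa\log\log n$. When the smaller model is true, it errs only finitely often if $\kappa>1$, whatever the difference of dimensions. If $c=1$ and $\kappa<1$, it errs infinitely often. This extends the threshold found by Hannan and Quinn [19] for autoregressions.

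## 8 Conclusions

The exact almost sure rate of the MLE follows from regeneration of the underlying chain and first order regularity of its transition density. When the filter fails to forget, the likelihood can have several branches. They share the same curvature, and this curvature determines the constant in the LIL. We have assumed a correctly specified model, an interior true parameter, a one-step minorization and supports that do not vary locally with the parameter. Misspecified models and boundary points are not covered.

## References

[1] L. Mevel, L. Finesso (2000). Convergence rates of the maximum likelihood estimator of hidden Markov models. *Proc. 39th IEEE Conference on Decision and Control*.

[2] B.G. Leroux (1992). Maximum-likelihood estimation for hidden Markov models. *Stochastic Process. Appl.* 40, 127–143.

[3] P.J. Bickel, Y. Ritov, T. Rydén (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.* 26, 1614–1635.

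[4] F. Le Gland, L. Mevel (2000). Exponential forgetting and geometric ergodicity in hidden Markov models. *Math. Control Signals Systems* 13, 63–93.

[5] R. Douc, E. Moulines, T. Rydén (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Ann. Statist.* 32, 2254–2304.

[6] R. Douc, E. Moulines, J. Olsson, R. van Handel (2011). Consistency of the maximum likelihood estimator for general hidden Markov models. *Ann. Statist.* 39, 474–513.

[7] G. Han. Limit theorems in hidden Markov models. arXiv:1102.0365.

[8] S. Yonekura, A. Beskos, S.S. Singh. Asymptotic analysis of model selection criteria for general hidden Markov models. arXiv:1811.11834.

[9] C.-D. Fuh, T. Pang. Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents. arXiv:2612.43516.

[10] T. Kaijser (1975). A limit theorem for partially observed Markov chains. *Ann. Probab.* 3, 677–696.

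[11] E. Nummelin (1984). *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press.

[12] L. Le Cam, G.L. Yang (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16, 483–520.

[13] P.J. Bickel, Y. Ritov (1996). Inference in hidden Markov models I: local asymptotic normality in the stationary case. *Bernoulli* 2, 199–228.

[14] M. Allahbakhshi, A. Quas. Class degree and relative maximal entropy. arXiv:1001.5323.

[15] M. Allahbakhshi, S. Hong, U. Jung. Structure of transition classes for factor codes on shifts of finite type. arXiv:1311.5878.

[16] J. Yoo. Multiplicity of measures under factor codes and class degree joinings. arXiv:1501.01751.

[17] W.F. Stout (1970). The Hartman–Wintner law of the iterated logarithm for martingales. *Ann. Math. Statist.* 41, 2158–2160.

[18] H. Finkelstein (1971). The law of the iterated logarithm for empirical distributions. *Ann. Math. Statist.* 42, 607–615.

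[19] E.J. Hannan, B.G. Quinn (1979). The determination of the order of an autoregression. *J. Roy. Statist. Soc. B* 41, 190–195.

[20] A.M. Garsia (1973). *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin.
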